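# Byzantine-Robust Asynchronous Optimization in Near-Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a server that seeks an $\varepsilon$-stationary point of a smooth nonconvex function with the help of $n$ workers of unknown, arbitrarily different speeds. Of these, $b<n/2$ are Byzantine. They can fake their speed as well as their gradients, so they may supply almost all the messages. We determine the optimal wall-clock time, up to logarithmic factors, for every profile of speeds and all sufficiently small $\varepsilon$. It is the sum of two terms. The first is the optimal time of the honest workers without any attack. The second is the time needed to certify a single gradient, in which the $b$ fastest honest workers count only as much as the next fastest. Our main tool is Clique-Descent, which carries the Weighted-Clique estimator of Chen et al. (2022) from batches of samples to whole optimization transcripts. The resulting algorithm needs no trusted data, no knowledge of the speeds, and only polynomial computation.

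## 1 Introduction

Workers in a distributed learning system rarely run at the same speed. Asynchronous methods exploit this by taking more gradients from faster workers. When all workers are honest, the best achievable wall-clock time is known (Tyurin and Richtárik, 2023).

Byzantine workers undermine this strategy, because a forged gradient takes no time to compute. A server that favors fast workers favors the attacker, and a server that treats workers equally wastes its best machines. Existing defenses throttle fast workers, give the server trusted data, or assume that most *updates* are honest. To our knowledge, the following question has remained open:

> *How much time does stochastic optimization take when the workers have arbitrary speeds and some of them are Byzantine?*

Let the objective be $L$-smooth with initial gap $\Delta$, and let stochastic gradients have variance $\sigma^2$. Put
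$$K=\lceil L\Delta/\varepsilon^2\rceil,\qquad S=\max\{1,\lceil\sigma^2/\varepsilon^2\rceil\}.$$
Suppose the $h=n-b$ honest workers need $\tau_1\le\dots\le\tau_h$ time units per gradient. We show that for $\varepsilon^2\lesssim L\Delta/(b+1)$ the answer is, up to logarithmic factors,
$$\underbrace{K\cdot\min\Big\{t:\sum_{i=1}^h\Big\lfloor \frac t{\tau_i}\Big\rfloor\ge S\Big\}}_{T_{\rm opt}}\;+\;\underbrace{\min\Big\{t:\sum_{i=1}^h\Big\lfloor \frac t{\max(\tau_i,\tau_{b+1})}\Big\rfloor\ge (b+1)S\Big\}}_{T_{\rm cert}}.\tag{1}$$

Our starting point is the work of Chen et al. (2022) on estimating a mean from batches whose sizes may be faked. They clip the largest batch sizes, keep the batches whose confidence intervals intersect, and average with the clipped weights. They also show that the clipped surplus is useless for estimation. Formula (1) says that in optimization this loss is paid once, rather than at each of the $K$ steps.

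Our contributions are as follows.

1. We design Clique-Descent, which finds a stationary point whenever a weighted majority of its sources have nearly truthful transcripts.
2. We design Split-Search, which runs at nearly the attack-free speed even when the fast workers are mostly Byzantine. It returns a short list that contains a stationary point.
3. We design Certify, which extracts a stationary point from this list in nearly the time needed to check one point.
4. We prove that both terms of (1) are necessary. The bound $T_{\rm cert}$ holds for all algorithms. The bound $T_{\rm opt}$ holds for zero-respecting algorithms, as in the attack-free theory.

## 2 Related Work

**Time complexity of asynchronous optimization:** Mishchenko et al. (2022) analyze asynchronous SGD with fixed computation times. Tyurin and Richtárik (2023) prove that the optimal attack-free time is of order $K\min_m (S+m)/\sum_{i\le m}\tau_i^{-1}$, which is $T_{\rm opt}$ up to a factor of two. Maranjyan et al. (2025) attain it with a fully asynchronous method. These methods do not tolerate Byzantine workers.

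**Synchronous Byzantine-robust optimization:** Alistarh et al. (2018) and Allen-Zhu et al. (2021) keep running statistics for each worker and remove those who stray from the majority. Our scores build on this idea. For nonconvex problems, Karimireddy et al. (2021) obtain a round complexity with leading terms $K+KS(b+1)/n$. A round with an honest majority takes time at least $\tau_{b+1}$.

**Asynchronous Byzantine-robust optimization:** Kardam (Damaskinos et al., 2018) limits how often a worker's updates are accepted. BASGD (Yang and Li, 2021) waits until each of several buffers has received a gradient. Zeno++ (Xie et al., 2020) uses validation data at the server. The closest work is that of Dahan and Levy (2024), who use weighted robust aggregation for convex problems. Their rates count updates, and they assume that fewer than half of the updates are Byzantine. We measure time and restrict only the number of Byzantine workers.

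**Robust estimation from uneven batches:** Intersecting intervals to mask faults goes back to Marzullo (1990). From Chen et al. (2022) we take its combination with clipped weights, the clipped sample count, and the idea of a lower bound in which the largest honest batches are mistaken for bad ones.

**Learning without an honest majority:** Producing a list and then selecting from it is the approach of Charikar et al. (2017), who select with trusted samples. Here the workers who select are themselves untrusted. We also use the random partition of Calinescu et al. (2004) and rumor spreading (Demers et al., 1987).

## 3 Robust Descent from Untruthful Reports

Replacing the objective $F$ by $y\mapsto(L/\varepsilon^2)F(\varepsilon y/L)$ lets us take $L=\varepsilon=1$. All algorithms and proofs use these units. Thus $F:\mathbb R^d\to\mathbb R$ has a $1$-Lipschitz gradient, $F(0)-\inf F\le K$, and the variance is at most $S$. We write $\ell=\lceil\log_2(24nK)\rceil$. The letters $C$ and $c$ denote positive absolute constants.

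We begin with a deterministic problem.

**Definition 3.1 (Descent from reports).** A finite set $A$ of sources has positive weights $p_j$ that sum to one. A query is a pair $(x,r)$, where $x\in\mathbb R^d$ and the positive integer $r$ is its duration. Each source $j$ answers with an arbitrary vector $g_j$. An imaginary source $*\notin A$ always answers $\nabla F(x)$.

**Algorithm 1: Clique-Descent$(A,p)$**

Set $x=0$, $k=0$, $Q=0$ and $U=A$. Set $Z_j=0$ and $g_j^-=0$ for all $j$. Repeat:

1. Query $(x,r)$ with $r=2^k$, and receive $g_j$ for all $j\in A$.
2. Form the confidence sets $I_j=\{(g,z):\|g-g_j\|\le K/r,\ |z-Z_j|\le K\}$.
3. Update $U\leftarrow\{j\in U: p(\{i\in A:I_i\cap I_j\ne\emptyset\})>1/2\}$.
4. Set $v=\sum_{j\in U}p_jg_j$ and $\theta_k=(1+k/\ell)/16$.
5. If $\|v\|\le\theta_k$, **stall**. Return $x$ if $r\ge12K$. Otherwise set $g_j^-\leftarrow g_j$ for all $j$, and $k\leftarrow k+1$.
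6. If $\|v\|>\theta_k$ in step 4, **move** instead. With $u=v/\|v\|$, set
$$Z_j\leftarrow Z_j+\langle u,g_j\rangle+(r-1)\langle u,g_j-g_j^-\rangle\quad\text{for all }j\in A,$$
$$x\leftarrow x-u/16,\qquad Q\leftarrow Q+1+2(r-1)/\ell,\qquad k\leftarrow0.$$
Return $x$ if $Q>1200K$.

The score $Z_j$ has two parts. The first records the descent that source $j$ promises. The second charges the source for changing its answer after a long stall. For a truthful source, the first part is limited by the initial gap and the second vanishes.

Define $Z_*$ by applying the same updates to the answers of $*$. Let $r_q$, $g_{j,q}$ and $Z_{j,q}$ be the values used in step 2 at the $q$-th query. The *transcript distance* on $A\cup\{*\}$ is the pseudometric
$$D(i,j)=\max_q\max\big\{r_q\|g_{i,q}-g_{j,q}\|,\ |Z_{i,q}-Z_{j,q}|\big\}.$$
Its restriction to $A$ can be computed from the reports.

**Theorem 3.2.** *Every run of Algorithm 1 satisfies*
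$$\sum_qr_q\le CK\ell,\qquad\sum_q\sqrt{r_q}\le CK\sqrt\ell.\tag{2}$$
*If $p(\{j\in A:D(j,*)\le K\})>1/2$, then the returned point has $\|\nabla F(x)\|\le1/2$.*

**Remark 3.3 (Noisy sources are allowed).** A single report may be off by $K/r$, far more than the target accuracy. This is why many workers with small batches can share the cost of one step.

## 4 Byzantine-Robust Optimization with Asynchronous Workers

**Definition 4.1 (Asynchronous optimization with Byzantine corruption).** There are $n\ge2b+1$ workers of two types.

- **$h=n-b$ good workers.** Each has a fixed computation time of at least one clock unit. Given $x$, it returns after this time a fresh stochastic gradient with mean $\nabla F(x)$ and mean squared error at most $\sigma^2$.
- **$b$ bad workers.** They may collude and send any vectors at any times, or stay silent. They know $F$ and see everything that has happened, including all good replies so far. They do not see future noise or future coins of the server.

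The server knows $n,b,L,\Delta,\sigma,\varepsilon$ and has a clock. It may interrupt a computation, which then reveals nothing. Communication and server computation take no time.

An algorithm is *$\delta$-safe* if, on every instance and whatever the speeds, the probability that it stops with a point where $\|\nabla F\|>\varepsilon$ is at most $\delta$. It is *zero-respecting* if its queries and output are supported on coordinates that are nonzero in some vector already received.

For a profile $\tau=(\tau_1\le\dots\le\tau_h)$, let $\operatorname{Time}(\tau)$ be the algorithm's worst expected stopping time over instances whose $i$-th fastest good worker has computation time at most $\tau_i$ for all $i$.

The full and clipped sample counts are
$$N(t)=\sum_{i=1}^h\lfloor t/\tau_i\rfloor,\qquad\tilde N(t)=\sum_{i=1}^h\min\{\lfloor t/\tau_i\rfloor,\lfloor t/\tau_{b+1}\rfloor\}.$$
For $M>0$, let $T(M)=\min\{t:N(t)\ge M\}$, and define $\tilde T$ from $\tilde N$ in the same way. Then $T_{\rm opt}=K\,T(S)$ and $T_{\rm cert}=\tilde T((b+1)S)$. For every positive integer $a$,
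$$N(at)\ge aN(t),\qquad T(aM)\le aT(M),\tag{3}$$
and likewise for $\tilde N$ and $\tilde T$. Both $T$ and $\tilde T$ are nondecreasing in $\tau$, so in upper bounds we may take $\tau$ to be the actual profile.

Our algorithms merge slow workers with the procedure Pool$(t,s)$:

- Request gradients at $0$ for $t$ time units. Record the number $n_j$ that worker $j$ sends, and discard their values.
- Make each worker with $n_j\ge s$ a team by itself.
- Pack the workers with $1\le n_j<s$ greedily. Close a team as soon as its *capacity* $\sum n_j$ reaches $s$, and drop the unfinished team.

A team is *clean* if all its members are good. At most $b$ teams are not clean. For any integer $a\ge1$, a clean team can deliver $a$ times its capacity in time $at$. Vectors missing at a deadline are replaced by $0$.

## 5 Byzantine-Robust Search

The good workers may hold only a small part of the claimed capacity, so Theorem 3.2 does not apply directly. However, most of the clean weight has transcripts close to that of $*$. After each run we therefore cluster the teams by transcript distance and let the clusters work separately. Either the run succeeded, or the cluster around $*$ has at most half the weight of its parent.

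Set
$$s=\lceil S/K\rceil,\qquad S_b=S+(2b+1)(s-1),\qquad\Lambda=C_0\ell^5,$$
where $C_0$ is a large absolute integer.

**Algorithm 2: Split-Search$(t)$**

1. Run Pool$(t,s)$, and return $\{0\}$ if there are no teams. Give team $j$ the clipped weight $w_j=\min\{\text{capacity of }j,\,S\}$. Put all teams in one group.
2. Repeat for $\ell$ generations:
   - In every group $A$ in parallel, run Clique-Descent with $p_j=w_j/w(A)$. The answer of team $j$ to $(x,r)$ is the mean of $\Lambda rw_j$ new gradients, collected in time $\Lambda rt$. Add the returned point to a list $\mathcal L$.
   - Partition each group $A$ as follows. Draw $\rho$ uniformly from $[0,K/2]$ and, independently, a uniform order on $A$. Assign each team to the first member of $A$ within transcript distance $\rho$ of it.
   - Among all parts of all groups, keep the $b+1$ heaviest as the new groups, or keep all if there are fewer.
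3. Return $\mathcal L$.

**Theorem 5.1.** *Algorithm 2 takes time at most $C\ell^7Kt$ and returns at most $(b+1)\ell$ points. If $t\ge T(S_b)$, then with probability at least $9/10$ one of them has $\|\nabla F\|\le1/2$.*

**Remark 5.2 (The role of clipping).** The cap on $w_j$ bounds the total weight by $nS$, whatever speeds the bad workers claim. This keeps the number of generations logarithmic.

## 6 Byzantine-Robust Certification

Checking the list one point at a time would cost about $(b+1)T_{\rm cert}$. Instead, different teams check different points, and promising points spread among them.

Set $J=100\ell$ and $\xi=1/(4J+4)$. Given a failure probability $\beta$, a team *measures* $x$ as follows. It supplies $\lceil8\ln(3nJ/\beta)\rceil$ batches of $4S/\xi^2$ gradients at $x$, and the server takes the median of the norms of the batch means.

**Algorithm 3: Certify$(\mathcal L,t,\beta)$**

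1. Run Pool$(t,S)$. Fail if there are at most $b$ teams. If there are more than $2b+1$, keep any $2b+1$. Index the kept teams by $\mathbb Z_M$, and store $(y_i,a_i)=(0,\infty)$ for each.
2. Repeat for $J$ rounds:
   - Draw a uniform shift $z\in\mathbb Z_M$. Each team $i$ measures an independent uniform point of $\mathcal L$ and the point $y_{i+z}$ stored at the start of the round. Replace $(y_i,a_i)$ by the point–value pair of smallest value among the old pair and these two.
   - Draw a uniform $i\in\mathbb Z_M$, and let all teams measure $y_i$. Return $y_i$ if at least $b+1$ of the values are at most $1-\xi$.
3. Fail.

**Theorem 6.1.** *Algorithm 3 takes time at most $C\ell^3(\ell+\log(1/\beta))\,t$. It returns a point with $\|\nabla F\|>1$ with probability at most $\beta$. Suppose that $t\ge5T_{\rm cert}$, that $|\mathcal L|\le(b+1)\ell$, and that $\mathcal L$ contains a point with $\|\nabla F\|\le1/2$. Then it returns a point with probability at least $9/10-\beta$.*

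The full method runs in stages $m=1,2,\dots$. Stage $m$ computes $\mathcal L=$ Split-Search$(2^m/K)$ and calls Certify$(\mathcal L,2^m,\delta/(4m^2))$. The method stops when Certify returns a point.

**Theorem 6.2 (Time complexity).** *Let $\delta\in(0,1/4]$ and $T^+=K\,T(S_b)+T_{\rm cert}$. The full method is $\delta$-safe and zero-respecting. For every profile $\tau$,*
$$\operatorname{Time}(\tau)\le C\Big(\ell^7+\ell^3\log\frac{\log(10T^+)}{\delta}\Big)T^+.$$
*If $b\le K$, then $T^+\le4T_{\rm opt}+T_{\rm cert}$.*

**Remark 6.3 (Optimality).** Theorem A.1 gives the lower bound $c(T_{\rm opt}+T_{\rm cert})$. Hence, whenever $\varepsilon^2\le L\Delta/\max\{b,1824\}$, formula (1) is the optimal time of safe zero-respecting algorithms up to logarithmic factors. One algorithm attains it for all profiles at once.

**Remark 6.4 (Understanding the bound).** Take $\tau_i=i^2$ and $1\le b\le K$. Then $T_{\rm opt}\asymp KS$ and $T_{\rm cert}\asymp b^2S$, so the optimal time is $\tilde\Theta((K+b^2)S)$. Up to $\sqrt K$ Byzantine workers cost only logarithmic factors.

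In comparison, certifying the gradient at each of $K$ steps costs order $Kb^2S$. A zero-respecting method that throttles the fastest good workers to the pace $\tau_{b+1}$ needs time $\Omega(K\tilde T(S))=\Omega(KbS)$, however it aggregates. This follows from Theorem A.1(ii) applied to the throttled profile.

**Remark 6.5 (More bad workers than steps).** For $b>K$, the bounds still match in two cases.

- If $S\le K$, then $S_b=S$.
- If $\tau_h\le t:=(T_{\rm opt}+T_{\rm cert})/K$, then $N(t)\ge S$ and $N(t)\ge N(Kt)/(2K)\ge(b+1)S/(2K)$. Hence $T(S_b)\le5t$ by (3).

We do not determine the optimal time when $K<\min\{b,S\}$ and some good workers are slower than this.

## 7 Conclusion

We have determined, up to logarithmic factors, the time complexity of Byzantine-robust nonconvex optimization with arbitrary worker speeds at small target accuracy. Fast workers can be used at full speed to search, and they need to be discounted only to certify. Three questions remain. (1) Which logarithmic factors are necessary? (2) What is the optimal time in the regime left by Remark 6.5? (3) What changes when speeds vary over time?

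## References

- D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. NeurIPS, 2018.
- Z. Allen-Zhu, F. Ebrahimianghazani, J. Li, D. Alistarh. Byzantine-resilient non-convex stochastic gradient descent. ICLR, 2021.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.
- G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. SIAM Journal on Computing, 2004.
- M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.
- Y. Chen, X. Zhang, K. Zhang, M. Wang, X. Zhu. Byzantine-robust online and offline distributed reinforcement learning. arXiv preprint, 2022.
- T. Dahan, K. Levy. Weight for robustness: a comprehensive approach towards optimal fault-tolerant asynchronous ML. NeurIPS, 2024.
- G. Damaskinos, E. M. El Mhamdi, R. Guerraoui, R. Patra, M. Taziki. Asynchronous Byzantine machine learning (the case of SGD). ICML, 2018.
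- A. Demers et al. Epidemic algorithms for replicated database maintenance. PODC, 1987.
- S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
- A. Maranjyan, A. Tyurin, P. Richtárik. Ringmaster ASGD: the first asynchronous SGD with optimal time complexity. arXiv:2501.16168, 2025.
- K. Marzullo. Tolerating failures of continuous-valued sensors. ACM Transactions on Computer Systems, 1990.
- K. Mishchenko, F. Bach, M. Even, B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. NeurIPS, 2022.
- A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS, 2023.
- C. Xie, S. Koyejo, I. Gupta. Zeno++: robust fully asynchronous SGD. ICML, 2020.
- Y.-R. Yang, W.-J. Li. BASGD: buffered asynchronous SGD for Byzantine learning. ICML, 2021.

## Appendix A: Impossibility results

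**Theorem A.1.** *Let $\delta\le1/4$ and $\varepsilon^2\le L\Delta/1824$. For every profile $\tau$:*

*(i) every $\delta$-safe algorithm has $\operatorname{Time}(\tau)\ge T_{\rm cert}/144$;*

*(ii) every $\delta$-safe zero-respecting algorithm has $\operatorname{Time}(\tau)\ge c\,T_{\rm opt}$.*

In our units, $\Delta\ge1824$ and $S\le\sigma^2+1$.

### A.1 Proof of part (i)

Work in dimension one with two problems.

- $F_0(x)=x^2/2$ has the exact oracle $x$.
- $F_1(x)=(x-3)^2/2$ has the oracle $x-3\zeta/\pi$, where $\zeta\sim\operatorname{Bernoulli}(\pi)$ and $\pi=9/(9+\sigma^2)\le9/S$.

The second oracle is unbiased and has variance $\sigma^2$. The sets of correct outputs are $[-1,1]$ and $[2,4]$, which are disjoint. Fix $t<\tilde T((b+1)S/36)$, and suppose that $\operatorname{Time}(\tau)\le t/4$.

Consider the following instance with objective $F_1$. Its good workers have times $\max(\tau_i,\tau_{b+1})$ for $i\le h$. Its bad workers imitate good workers for $F_0$ with times $\tau_1,\dots,\tau_b$.

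Draw in advance the coins $\zeta$ for the successive completed computations of each good worker. Only $\tilde N(t)$ of these coins can be used by time $t$. Let $E$ be the set of workers for which one of those coins equals $1$. Then $\mathbb E|E|\le\pi\tilde N(t)\le(b+1)/4$, so $\mathbb P(|E|\le b)\ge3/4$.

Fix coins with $|E|\le b$, and build an instance with objective $F_0$. Choose $b$ of the formerly good workers, including all of $E$. Make them bad, and let them replay their former behavior with the fixed coins. All other workers are good and keep their times.

The good workers now consist of $b$ workers with times $\tau_1,\dots,\tau_b$ and $h-b$ others, of which the $i$-th fastest has time at most $\tau_{b+i}$. This instance is therefore covered by $\operatorname{Time}(\tau)$. By Markov's inequality and safety, the algorithm stops by time $t$ with an output in $[-1,1]$ with probability at least $3/4-\delta\ge1/2$.

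Up to time $t$, the server sees the same messages in both instances. So on the first instance it errs with probability at least $\frac34\cdot\frac12>\delta$, a contradiction. Thus $\operatorname{Time}(\tau)\ge\frac14\tilde T((b+1)S/36)$, and (3) completes the proof. ∎

### A.2 Proof of part (ii)

This is the argument of Tyurin and Richtárik (2023), which we include for our stopping criterion. Let $\operatorname{prog}(x)$ be the index of the last nonzero coordinate of $x$, with $\operatorname{prog}(0)=0$.

**Lemma A.2 (Arjevani et al., 2023, Lemmas 2 and 3).** *For every integer $d\ge1$ and $\pi\in(0,1]$, there is a $152$-smooth $H:\mathbb R^d\to\mathbb R$ with $H(0)-\inf H\le12d$ and $\|\nabla H(x)\|>1$ whenever $x_d=0$. It has an unbiased gradient oracle $g(x,\zeta)$, with $\zeta\sim\operatorname{Bernoulli}(\pi)$, whose variance is at most $529(1-\pi)/\pi$ and which satisfies $\operatorname{prog}(g(x,\zeta))\le\operatorname{prog}(x)+\zeta$.*

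Take $d=\lfloor\Delta/1824\rfloor\ge cK$, $\pi=529/(529+\sigma^2)\le529/S$ and $F(x)=152H(x/152)$. This is an admissible problem. Let the good workers have times $\tau$, and let the bad workers be silent.

Fix $t<T(S/4232)$, so that $\pi N(t)\le1/8$. Let $t_k$ be the first time a vector with $\operatorname{prog}\ge k$ arrives, with $t_0=0$. Reaching $k+1$ requires a computation that starts at or after $t_k$ and has $\zeta=1$. At most $N(t)$ computations both start and finish in $[t_k,t_k+t]$. Hence $\mathbb P(t_k<\infty,\ t_{k+1}\le t_k+t)\le1/8$.

By Markov's inequality, with probability at least $3/4$ fewer than $d/2$ of these $d$ events occur, and then $t_d\ge dt/2$. Every output before $t_d$ is incorrect. So with probability at least $3/4-\delta\ge1/2$, the algorithm runs for time at least $dt/2$. This gives $\operatorname{Time}(\tau)\ge\frac d4T(S/4232)$, and (3) completes the proof. ∎

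## Appendix B: Proof of Theorem 3.2

**Length of a run.** The duration doubles only when it is below $12K$. Hence $r<24K$, $k\le\ell$ and $1/16\le\theta_k\le1/8$ throughout.

A *visit* is a maximal block of consecutive queries with no move between them. A visit whose last query has duration $r$ contributes $2r-1$ to $\sum_qr_q$ and at most $4\sqrt r$ to $\sum_q\sqrt{r_q}$.

Every visit except the last ends with a move that leaves $Q\le1200K$. So there are at most $1200K+1$ visits. Since $2r-1\le\ell(1+2(r-1)/\ell)$, we also get $\sum_qr_q\le1200K\ell+48K$. Cauchy–Schwarz over the visits gives the second bound in (2).

**The structure of $U$.** Now suppose that $\Gamma=\{j\in A:D(j,*)\le K\}$ has weight above $1/2$. At every query, the confidence sets of all members of $\Gamma$ contain $(\nabla F(x),Z_*)$. They form a clique, so $\Gamma\subseteq U$ and $p(U)>1/2$ throughout.

Any $j$ that survives step 3 has a confidence set meeting that of a member of $\Gamma$. Therefore
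$$\|g_j-\nabla F(x)\|\le3K/r,\qquad|Z_j-Z_*|\le3K\qquad(j\in U).\tag{4}$$
At a stall, (4) gives $p(U)\|\nabla F(x)\|\le1/8+p(U)\cdot3K/r$, and so
$$\|\nabla F(x)\|\le1/4+3K/r.\tag{5}$$
A point returned in step 5 thus has gradient norm at most $1/2$. It remains to show that step 6 never returns.

Suppose the run makes $m$ moves. At move $i$, let $r^{(i)}$ be the duration, $U_i$ the surviving set, and $a_{j,i}$ the increment of $Z_j$. We bound
$$\Sigma=\sum_{i=1}^m\sum_{j\in U_i}p_ja_{j,i}$$
from both sides.

**Upper bound on $\Sigma$.** We have $a_{*,i}=\langle u,\nabla F(x)\rangle$. By smoothness, move $i$ decreases $F$ by at least $a_{*,i}/16-1/512$. Hence $Z_*\le16K+m/32$ at all times.

Fix $j$, and let $i$ be the last move with $j\in U_i$. If there is none, $j$ contributes zero. Otherwise, since the sets $U_i$ are nested, $j$ contributes $p_j$ times its score just after move $i$.

Just before that move, $Z_j\le Z_*+3K$. Apply (4) to the current query and, if $r=r^{(i)}>1$, to the preceding query of duration $r/2$. This gives
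$$a_{j,i}-a_{*,i}\le r\|g_j-\nabla F(x)\|+(r-1)\|g_j^--\nabla F(x)\|\le9K.$$
Consequently,
$$\Sigma\le28K+m/32.\tag{6}$$

**Lower bound on $\Sigma$.** A move with $r=1$ contributes $\|v\|\ge1/16$.

Consider a move with $r=2^k>1$. Let $U^-$ and $v^-$ be the surviving set and the weighted sum at the preceding stall. For $j\in U^-$, (4) and (5) give $r\|g_j^-\|\le r/4+12K\le18K$. The move contributes
$$\begin{aligned}
&r\|v\|-(r-1)\langle u,v^-\rangle+(r-1)\sum_{j\in U^-\setminus U}p_j\langle u,g_j^-\rangle\\
&\qquad\ge r\theta_k-(r-1)\theta_{k-1}-18K\,p(U^-\setminus U)\\
&\qquad\ge\frac1{16}\Big(1+\frac{r-1}\ell\Big)-18K\,p(U^-\setminus U).
\end{aligned}$$
The sets $U^-\setminus U$ of different moves are disjoint and avoid $\Gamma$, so their total weight is below $1/2$. Thus
$$\Sigma\ge\frac m{16}+\frac1{16\ell}\sum_i(r^{(i)}-1)-9K.\tag{7}$$

Together, (6) and (7) give
$$Q=m+\frac2\ell\sum_i(r^{(i)}-1)\le32\cdot37K<1200K.$$
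So step 6 never returns. ∎

## Appendix C: Proof of Theorem 5.1

The time bound follows from (2), since there are $\ell$ generations and each takes time at most $CK\ell\cdot\Lambda t$. Each generation has at most $b+1$ groups, which bounds the list.

Now let $t\ge T(S_b)$, condition on the result of Pool, and let $W$ be the total weight of the clean teams. A packed team has capacity at most $2(s-1)$, and the dropped team has capacity at most $s-1$. The clean teams therefore have total capacity at least $N(t)-(2b+1)(s-1)\ge S$. Clipping each capacity at $S$ preserves this lower bound. Also, every team has weight at least $s\ge S/K$. Thus
$$W\ge S,\qquad\#\{\text{clean teams}\}\le WK/S.\tag{8}$$

We use two lemmas, proved below.

**Lemma C.1 (Clean transcripts are close to the truth).** *Let $\mathcal C$ be the set of clean teams in a group, and put $\eta=K\sqrt{\ell/\Lambda}$. Conditionally on the history before the group's run,*
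$$\mathbb E\sum_{j\in\mathcal C}w_jD(j,*)\le CW\eta.$$

For the analysis, apply the assignment rule of the partition to $*$ as well. Let $A^*\subseteq A$ be the part that $*$ would join. Put $A^*=\emptyset$ if no team is within distance $\rho$ of $*$.

**Lemma C.2 (Random partition).** *Conditionally on the transcript, $\mathbb P(j\notin A^*)\le2\ell D(j,*)/K$ for every $j\in A$.*

*Proof of Theorem 5.1.* Let $A_0$ be the set of all teams. Let $A_{g+1}=A_g^*$ if this part is kept, and let $A_{g+1}=\emptyset$ otherwise. Let $X$ be the sum, over $g<\ell$, of the clean weight in $A_g\setminus A_g^*$. By the two lemmas,
$$\mathbb EX\le\ell\cdot\frac{2\ell}K\cdot CWK\sqrt{\ell/\Lambda}\le\frac W{20}$$
when $C_0$ is large enough. So $X<W/2$ with probability at least $9/10$. Assume this event.

We claim by induction that each $A_g^*$ has clean weight above $W/2$ and is kept. If the earlier parts were kept, the weight claim follows from $X<W/2$. The parts of one generation are disjoint, so any other part made only of clean teams has weight below $W/2$. At most $b$ parts contain a team that is not clean. Hence $A_g^*$ is among the $b+1$ heaviest.

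Now $w(A_0)\le nS$, $w(A_\ell)>S/2$ and $2^\ell\ge2n$. So $w(A_g^*)>w(A_g)/2$ for some $g<\ell$. The source $*$ and all members of $A_g^*$ are within distance $K/2$ of a common center. Thus $D(j,*)\le K$ for all $j\in A_g^*$, and Theorem 3.2 applies to the run of $A_g$. ∎

### C.1 Proof of Lemma C.1

The bad workers can make the direction $u$ depend on the current noise, so the individual score errors need not be martingales. We control them jointly.

Let $x_q$ be the $q$-th query point, and put $\nu_{j,q}=r_q(g_{j,q}-\nabla F(x_q))$. Condition on the history at the moment query $q$ is issued. Then the vectors $\nu_{j,q}$ for $j\in\mathcal C$ are independent and centered, with second moments at most $r_qS/(\Lambda w_j)$. All sums over $j$ below run over $\mathcal C$.

**Gradient errors.** Let $V=\sum_q\sum_jw_j\|\nu_{j,q}\|^2$. By (2) and (8),
$$\mathbb EV\le CK\ell\,|\mathcal C|\,S/\Lambda\le CW\eta^2.$$
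By Cauchy–Schwarz,
$$\mathbb E\sum_jw_j\max_q\|\nu_{j,q}\|\le\sqrt{W\,\mathbb EV}\le CW\eta.\tag{9}$$

**Score errors.** Fix $\lambda>0$. Let $e_{j,q}$ be $Z_{j,q}-Z_{*,q}$, frozen from the first query at which its absolute value exceeds $\lambda$. Put $\chi_{j,q}=\mathbf 1\{|e_{j,q}|\le\lambda\}$ and
$$\Phi_q=\sum_jw_je_{j,q}^2,\qquad\bar\Phi=\max_q\Phi_q,\qquad Y_q=\sum_jw_j\chi_{j,q}e_{j,q}\nu_{j,q}.$$
The values $e_{j,q}$ are determined before query $q$ is issued. Therefore
$$\mathbb E\big[\|Y_q\|\ \big|\ \text{history}\big]\le\sqrt{\Phi_q\,r_qS/\Lambda}.\tag{10}$$

Scores change only at moves. If a move separates queries $q$ and $q+1$, then
$$e_{j,q+1}-e_{j,q}=\chi_{j,q}\langle u,\nu_{j,q}-\gamma\nu_{j,q-1}\rangle,\qquad\gamma=2(r_q-1)/r_q\in[0,2].$$
If $\gamma\ne0$, query $q-1$ belongs to the same visit, so $e_{j,q-1}=e_{j,q}$. Expanding the squares gives
$$\Phi_{q+1}-\Phi_q\le2\|Y_q\|+2\gamma\|Y_{q-1}\|+\sum_jw_j\big(\|\nu_{j,q}\|+\gamma\|\nu_{j,q-1}\|\big)^2.$$
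Each query is used by at most one move, $\Phi_1=0$, and $(y+2z)^2\le5(y^2+z^2)$. Hence
$$\bar\Phi\le4\sum_q\|Y_q\|+5V.$$
Take expectations, and use (10), the second bound in (2), Jensen's inequality and $S\le W$:
$$\mathbb E\bar\Phi\le C\eta\sqrt{W\,\mathbb E\bar\Phi}+CW\eta^2.$$
The number of queries is bounded, so $\bar\Phi$ is at most a deterministic multiple of $V$ and has finite mean. Solving the inequality gives $\mathbb E\bar\Phi\le CW\eta^2$, uniformly in $\lambda$.

The teams with $\max_q|Z_{j,q}-Z_{*,q}|>\lambda$ have total weight at most $\bar\Phi/\lambda^2$. Integrating over $\lambda$,
$$\mathbb E\sum_jw_j\max_q|Z_{j,q}-Z_{*,q}|\le\int_0^\infty\min\{W,\,CW\eta^2/\lambda^2\}\,d\lambda\le CW\eta.$$
Adding (9) proves the lemma. ∎

### C.2 Proof of Lemma C.2

This is the standard analysis of the partition of Calinescu et al. (2004). For $a\in A$, let $m_a=\min\{D(a,j),D(a,*)\}$. List $A$ as $a_1,a_2,\dots$ in nondecreasing order of $m_a$.

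Consider the first center $a$ in the random order with $m_a\le\rho$. It exists because $m_j=0$. If $j\notin A^*$, this center is within $\rho$ of exactly one of $j$ and $*$. By the triangle inequality, $m_a\le\rho<m_a+D(j,*)$.

For $a=a_i$, this condition on $\rho$ has probability at most $2D(j,*)/K$. In addition, $a_i$ must precede $a_1,\dots,a_{i-1}$ in the random order, which independently has probability $1/i$. Summing over $i$ and using $\sum_{i\le n}1/i\le\ell$ proves the lemma. ∎

## Appendix D: Proofs of Theorems 6.1 and 6.2

### D.1 Proof of Theorem 6.1

Each team makes at most $3J$ measurements, and each takes time $O(J^2\log(nJ/\beta))\,t$. This gives the time bound.

**The good event.** By Chebyshev's inequality, a batch mean of a clean team is within $\xi$ of $\nabla F(x)$ with probability at least $3/4$. By Hoeffding's inequality, a clean measurement is then within $\xi$ of $\|\nabla F(x)\|$ except with conditional probability $\beta/(3nJ)$. Let $\mathcal E$ be the event that all clean measurements are this accurate. A union bound gives $\mathbb P(\mathcal E)\ge1-\beta$.

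Any $b+1$ teams include a clean one. So on $\mathcal E$, a returned point has gradient norm at most $1$.

**Enough clean teams.** Let $t\ge5T_{\rm cert}$, so that $\tilde N(t)\ge5(b+1)S$ by (3). If $\lfloor t/\tau_{b+1}\rfloor\ge S$, then $b+1$ good workers are teams by themselves.

Otherwise, the $b$ fastest good workers contribute at most $bS$ to $\tilde N(t)$. The other good workers each have $n_j<S$, and their counts sum to at least $(4b+5)S$. Packed teams have capacity below $2S$, and less than $S$ is dropped. So there are at least $2b+2$ teams, of which at least $b+1$ are clean.

In both cases, after step 1 we have $M\le2b+1$, and at least $b+1>M/2$ kept teams are clean.

**Spreading a good point.** Fix $x^\circ\in\mathcal L$ with $\|\nabla F(x^\circ)\|\le1/2$. Let $R_0=\emptyset$. Form $R_k$ from $R_{k-1}$ by adding each clean team $i$ that, in round $k$, draws $x^\circ$ or has $i+z\in R_{k-1}$. Given the teams and the list, these sets depend only on the server's coins. We extend them to all $k$ by drawing further coins.

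On $\mathcal E$, induction shows that after each executed round $k$, every $i\in R_k$ satisfies
$$a_i\le\tfrac12+(2k-1)\xi,\qquad\|\nabla F(y_i)\|\le\tfrac12+2k\xi.$$
Indeed, stored values never increase, and a new member has just measured a point with gradient norm at most $\frac12+2(k-1)\xi$.

Let $\kappa$ be the first round $k$ whose final draw lies in $R_k$. Suppose that $\kappa\le J$, that $\mathcal E$ holds, and that the algorithm has not returned earlier. Then every clean team measures a value at most $\frac12+(2J+1)\xi=1-\xi$, and the algorithm returns. We bound $\mathbb E\kappa$ in three phases.

1. While $R_k$ is empty, some clean team draws $x^\circ$ with probability at least $1-e^{-1/\ell}\ge1/(\ell+1)$ per round. This phase lasts at most $\ell+1$ rounds in expectation.
2. While $1\le|R_k|\le M/4$, at least $M/4$ clean teams lie outside $R_k$. The shift adds at most $|R_k|$ of them, and at least $|R_k|/4$ in expectation. Since $\log_2(1+y)\ge y$ on $[0,1]$, the quantity $\log_2|R_k|$ gains at least $1/4$ per round in conditional expectation. It never exceeds $\ell$. By optional stopping, this phase lasts at most $4\ell$ rounds in expectation.
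3. Once $|R_k|>M/4$, the final draw lies in $R_k$ after at most $4$ more rounds in expectation.

Thus $\mathbb E\kappa\le10\ell$, and Markov's inequality gives $\mathbb P(\kappa>J)\le1/10$. ∎

### D.2 Proof of Theorem 6.2

Safety follows from Theorem 6.1 and $\sum_m\delta/(4m^2)\le\delta$. Every query and output is a linear combination of received vectors, so the method is zero-respecting.

By Theorems 5.1 and 6.1, stage $m$ takes time at most $C(\ell^7+\ell^3\log(m/\delta))2^m$. Let $m_0$ be the least integer with $2^{m_0}\ge5T^+$. Since $T^+\ge1$, we have $m_0\ge1$ and $2^{m_0}\le10T^+$.

Given the past, each stage $m\ge m_0$ fails with probability at most $\frac1{10}+\frac1{10}+\frac1{16}<0.3$. So stage $m_0+i$ is reached with probability at most $0.3^i$. The expected time is at most
$$C\sum_{m<m_0}\Big(\ell^7+\ell^3\log\frac m\delta\Big)2^m+C\,2^{m_0}\sum_{i\ge0}0.6^i\Big(\ell^7+\ell^3\log\frac{m_0+i}\delta\Big),$$
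which gives the stated bound.

Finally, $s-1<S/K$. If $b\le K$, this gives $S_b\le4S$, and (3) yields $K\,T(S_b)\le4T_{\rm opt}$. ∎
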